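# Switching versus Weighting on k-d Trees: Sharp Redundancy Bounds, Source by Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors and for each individual source, the redundancy of the kd-switch predictor of Lhéritier and Cazals and of its Context Tree Weighting variant. Every pruning of the k-d tree has a bias–variance risk at time $t$. The redundancy of switching is the sum over time of the smallest risk, and the redundancy of weighting is the smallest summed risk. The upper bounds hold for any conditional distribution, and the lower bounds hold whenever the label probabilities are bounded away from zero. No smoothness is assumed, and the constants do not depend on the feature distribution. On such sources, switching therefore never loses more than a constant factor to weighting. It gains an unbounded factor on every smooth nonconstant source: the two redundancies are of order $n^{\rho_d}$ and $n^{\rho_d}(\log n)^{1-\rho_d}$ for an explicit algebraic number $\rho_d$. In the plane, $\rho_2=1/\sqrt3$.

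## 1 Introduction

**Redundancy of tree-based predictors.** An online predictor reads a feature vector $Z_t\in\mathbb R^d$ and assigns probabilities to the label $L_t$. For i.i.d. pairs, its expected log loss is at least $H(L|Z)$ per symbol. The excess accumulated over $n$ symbols is its *redundancy*.

Lhéritier and Cazals [14] grow a k-d tree on the features and combine its prunings, either by Context Tree Weighting [19] or by Context Tree Switching [18]. Both predictors take logarithmic time per sample, and both are shown to be universal, without a rate. Neither wins on all the datasets of [14]. That paper asks when switching should be preferred to weighting. It also asks for finite-length bounds in terms of the complexity of the conditional distribution.

The available bounds favor weighting. The bound of Veness et al. [18] for switching is the bound for weighting plus an extra term. They also considered a switching rate driven by the local count of each node, and reported that they could not find a competitive bound for it. This local rate is the one used in [14], whose Lemma 1 charges an additional $\log 2n$ for every node.

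There is nevertheless a reason to expect the opposite. For histograms, a resolution that grows with time avoids a logarithmic factor paid by codes tuned to a single resolution [16, 21]. Van Erven, Grünwald and de Rooij [17] explained this by the catch-up phenomenon, and proved worst-case optimal rates for switching along a list of models. Their analysis pays $O(\log n)$ per switch. On a tree, each node switches separately, so this price cancels the gain. Other guarantees for mixtures of prunings use sample splitting [6] or have a logarithmic charge per leaf [15]. Random split directions are known to produce elongated cells and suboptimal rates in purely random trees [1, 2], and algebraic exponents are familiar from partial match queries in k-d trees [10, 11]. We know of no earlier result that gives the order of the redundancy of either predictor of [14] on a nonparametric source.

We answer both questions, up to constants, for the unmodified algorithms. For an explicit risk $\mathcal R_t(T)$ of a pruning $T$ at time $t$, we prove
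$$
R_n^{\rm sw}\asymp \mathbb E\sum_{t\le n}\inf_T\mathcal R_t(T),\qquad
R_n^{\rm w}\asymp \mathbb E\inf_T\sum_{t\le n}\mathcal R_t(T).
$$
The upper bound for switching comes from a deterministic inequality: when losses are weighted linearly in time, a switching node has *constant* regret. This inequality adds up along the tree. The lower bounds hold for each source with label probabilities bounded away from zero, and not only in the worst case over a class. We then evaluate both expressions for smooth sources. The proofs are in the Appendix.

## 2 Basic definitions and notations

The pairs $(Z_t,L_t)$ are i.i.d. copies of $(Z,L)\in\mathbb R^d\times\mathcal L$, with $2\le|\mathcal L|<\infty$. Let $\mu$ be the law of $Z$. We assume throughout that no coordinate of $Z$ has an atom. Let $p(z)=(p_l(z))_{l\in\mathcal L}$ be the law of $L$ given $Z=z$. The source is *$\varepsilon$-positive* if $p_l(z)\ge\varepsilon>0$ for all $l$ and $z$. Logarithms are natural, and $|x|$ is the Euclidean norm of a vector $x$.

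For a set $v$ of mass $\mu_v=\mu(v)>0$, let $\langle f\rangle_v$ be the mean of $f$ under $\mu(\cdot|v)$. Put $\|f\|_v^2=\langle|f|^2\rangle_v$ and $\operatorname{Var}_vf=\|f-\langle f\rangle_v\|_v^2$. The *information left in $v$* is
$$
D_v=\int_v \mathrm{KL}\big(p(z)\,\|\,\langle p\rangle_v\big)\,d\mu(z)=\mu_v\,I(L;Z\mid Z\in v).
$$
If $v$ is the disjoint union of $v'$ and $v''$, then
$$
D_{v'}+D_{v''}\le D_v\le\mu_v\log|\mathcal L|. \tag{1}
$$
We use the standard inequalities $\frac12|x-y|^2\le \mathrm{KL}(x\|y)\le\sum_l(x_l-y_l)^2/y_l$. For an $\varepsilon$-positive source they give
$$
\tfrac12\mu_v\operatorname{Var}_vp\le D_v\le\varepsilon^{-1}\mu_v\operatorname{Var}_vp. \tag{2}
$$
Given a horizon $n$, we write
$$
N_v=n\mu_v,\qquad S_v=nD_v,\qquad g_v=\log(e+N_v).
$$
Positive constants $c,C,n_0$ depend only on $d$ and $|\mathcal L|$, and on $\varepsilon$ when $\varepsilon$-positivity is assumed. In Section 5 and its proofs they may depend on the source. We write $x\asymp y$ for $cy\le x\le Cy$.

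## 3 The switching and weighting distributions

We recall the construction of [14] in predictive form.

**The k-d tree.** Nodes are words over $\{1,2\}$, and we identify them with their cells. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. The root $\varnothing$ is $\mathbb R^d$ and is created at time $\sigma_\varnothing=0$.

A point $Z_t\in v$ is *fresh* for $v$ if $t>\sigma_v$, and *inherited* otherwise. The first fresh point $Z_t$ of $v$ is its *pivot*. It creates the children
$$
v1=\{z\in v: z[J_v]\le Z_t[J_v]\},\qquad v2=v\setminus v1,
$$
at time $\sigma_{v1}=\sigma_{v2}=t$. In [14], the directions $J_v$ are independent and uniform on $\{1,\dots,d\}$. Until Section 5, we also allow $J_v$ to be any function of the cell.

Let $\mathcal F_v$ be the $\sigma$-field generated by the features seen and the splits made up to time $\sigma_v$. Given $\mathcal F_v$, the waiting time $\sigma_{v1}-\sigma_v$ is geometric with parameter $\mu_v$. The fraction $\mu_{v1}/\mu_v$ is independent of this time and is uniform on $(0,1)$. In particular, almost surely every node is eventually split.

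A *pruning* $T$ is a finite subtree that contains the root and in which every node has zero or two children. Its internal nodes form $T^\circ$ and its leaves form $\partial T$. A random pruning is *causal* if its depth has a deterministic bound and $\{v\in T^\circ\}\in\mathcal F_v$ for every word $v$.

**Lemma 1.** *Almost surely, every cell has at most $d$ inherited points. Moreover, let $\beta_v=\mu_v\sigma_v$ and $\chi_v=\sum_{u\preceq v}\sqrt{\mu_v/\mu_u}$. Every causal pruning satisfies*
$$
\mathbb E\sum_{v\in T}(\beta_v+\chi_v^2)\le C\,\mathbb E|T|.
$$

**The predictors.** After $m$ labels, of which $k_l$ equal $l$, the Krichevsky–Trofimov (KT) estimator [13] gives $l$ the probability $(k_l+\frac12)/(m+\frac{|\mathcal L|}2)$. At a time $t>\sigma_v$, the node $v$ predicts, for $z\in v$,
$$
q_v^t(z)=(1-\pi_v^t)\,a_v^t+\pi_v^t\,b_v^t(z).
$$
The two models are as follows.

- $a_v^t$ is the KT estimate from all earlier labels in $v$.
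- If $v$ was split before time $t$, then $b_v^t=q_{vj}^t$ on the child $vj$. Otherwise $z$ is about to become the pivot, and $b_v^t(z)$ is the KT estimate from the inherited points $x$ of $v$ with $x[J_v]\le z[J_v]$.

The weight $\pi_v$ starts at $1/2$. After a fresh pair $(z,l)$ that is the $m$-th point of $v$, counting inherited points, it is updated by
$$
\pi_v\leftarrow\alpha+(1-2\alpha)\,\pi_v\,\frac{b_v(z)_l}{q_v(z)_l}. \tag{3}
$$
*Switching* uses $\alpha=1/(m+1)$ and *weighting* uses $\alpha=0$. This is the algorithm of [14, Sec. 5.1] with the two weights of each node normalized.

The output is $q^t_\varnothing(Z_t)$. Its expected excess loss at time $t$ and its redundancy are
$$
r_t=\mathbb E\,\mathrm{KL}\big(p(Z_t)\,\|\,q_\varnothing^t(Z_t)\big),\qquad R_n=\sum_{t\le n}r_t.
$$
The superscripts sw and w distinguish the two predictors.

## 4 Finite-length redundancy

Define the *risk* of a pruning at time $t$ by
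$$
\mathcal R_t(T)=\sum_{v\in\partial T}D_v+\sum_{v\in T}\min\{\mu_v,1/t\}.
$$
The first term is the increase in conditional entropy when $Z$ is replaced by its leaf. The second is an estimation cost. In the following theorem, the infima range over all prunings of the infinite tree, and the expectations are over the tree.

**Theorem 1.** *For every $\varepsilon$-positive source and every $n\ge n_0$,*
$$
R_n^{\rm sw}\asymp \mathbb E\sum_{t=1}^n\inf_T\mathcal R_t(T),\qquad
R_n^{\rm w}\asymp \mathbb E\inf_T\sum_{t=1}^n\mathcal R_t(T).
$$
*The two upper bounds hold for every source and every $n\ge1$, with constants depending only on $d$ and $|\mathcal L|$.*

**Corollary 1.** *For every $\varepsilon$-positive source and every $n\ge n_0$,*
$$
c\,R_n^{\rm w}/\log n\le R_n^{\rm sw}\le C\,R_n^{\rm w}.
$$

Thus weighting matches switching in order exactly when one pruning is as good, over the whole horizon and up to a constant, as the best pruning chosen anew at each time.

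The proof has three parts. We first replace the infima by explicit causal prunings. We then show that each predictor competes with causal prunings. Finally, we show that neither does better.

**Near-best causal prunings.** It is convenient to work with
$$
F(n)=\mathbb E\inf_T\Big[\sum_{\partial T}S_v+|T|\Big],\qquad
G(n)=\mathbb E\inf_T\Big[\sum_{\partial T}S_v+\sum_{T}g_v\Big].
$$
The definition of $F$ makes sense for real $n>0$. Since $F(t)/t$ is nonincreasing and $g_v\le g_\varnothing$,
$$
F(n)\le\sum_{t\le n}\frac{F(t)}t,\qquad G(n)\le g_\varnothing\,F(n/g_\varnothing)\le g_\varnothing F(n). \tag{4}
$$

**Lemma 2.** *The two right-hand sides in Theorem 1 are of order $\sum_{t\le n}F(t)/t$ and $G(n)$, respectively.*

The next lemma is a weighted form of the near-best tree approximation of Binev and DeVore [5], with the modified error of Binev [4].

**Lemma 3.** *Let $c_v\ge1$ be $\mathcal F_v$-measurable costs with $c_{vj}\le c_v$. Define $T_c$ by*
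$$
T_c^\circ=\Big\{v:\sum_{u\preceq v}c_u/S_u\le1\Big\},
$$
*where $c_u/0=\infty$. Then $T_c$ is causal, and:*

1. *$\sum_{u\in T_c^\circ,\,u\succeq v}c_u\le2S_v$ for every $v\in T_c$.*
2. *$\sum_{\partial T_c}S_v\le\sum_{T_c}c_v$.*
3. *$T_c$ minimizes $\sum_{\partial T}S_v+\sum_Tc_v$ over all prunings, up to a factor $5$.*

Taking $c_v=1$ turns $F$ into a count:
$$
F(n)\asymp1+\mathbb E\,\#\Big\{v:\sum_{u\preceq v}\frac1{D_u}\le n\Big\}. \tag{5}
$$
The sum $\sum_{u\preceq v}1/D_u$ can be read as the time from which the split of $v$ is worth using.

**Switching costs a constant per node.** Eq. (3) is a Fixed Share update [12]. Time-weighted regret for such updates was studied in [7]. We need a version in which each increment of the time weights is charged relative to the current switching rate.

**Lemma 4.** *Let a node be updated $k$ times by Eq. (3), with rates $\alpha_1\in(0,\frac12]$ and $\alpha_j\in(0,\frac13]$ for $j\ge2$. Let $\ell_j$ be its $j$-th log loss, and $\ell_j^i$ that of model $i\in\{a,b\}$. For any data and any $0<\omega_1<\dots<\omega_k\le1$,*
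$$
\sum_{j=1}^k\omega_j(\ell_j-\ell_j^i)\le\log\frac2{\alpha_1}+\sum_{j=2}^{k-1}\Big[4\alpha_j\omega_j+(\omega_{j+1}-\omega_j)\log\frac{\omega_{j+1}-\omega_j}{\alpha_j\,\omega_{j+1}}\Big].
$$

For $\alpha_j=1/(j+1)$ and $\omega_j=j/k$, the logarithms in the sum vanish. The bound is then at most $4+\log4$, whatever $k$ is. In a tree, all nodes must share the same time weights, although they are visited at different random times. The next lemma shows that the bound survives in expectation.

Let $\ell_v(t)$, $\ell_v^a(t)$, $\ell_v^b(t)$ and $\ell^*(t)$ be the log losses of $q_v^t$, $a_v^t$, $b_v^t$ and $p$ on $(Z_t,L_t)$. Let $\mathcal T_v$ be the set of times $t\le n$ at which $Z_t$ is fresh for $v$.

**Lemma 5.** *Consider switching. Let $s\in\{0,\sigma_v\}$ and $\omega(t)=(t-s)/n$. Conditionally on $\mathcal F_v$ and on any values of the inherited labels, for $i\in\{a,b\}$,*
$$
\mathbb E\sum_{t\in\mathcal T_v}\omega(t)\big(\ell_v(t)-\ell_v^i(t)\big)\le C\big(1+\mu_v(\sigma_v-s)\big),
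$$
$$
\mathbb E\sum_{t\in\mathcal T_v}\omega(t)\big(\ell_v^a(t)-\ell^*(t)\big)\le S_v+C\big(1+\mu_v(\sigma_v-s)\big).
$$

Summing over nodes gives oracle inequalities. The one for switching contains no logarithm.

**Lemma 6.** *For every source and every causal pruning $T$,*
$$
\sum_{t\le n}\frac tn\,r_t^{\rm sw}\le\mathbb E\sum_{\partial T}S_v+C\,\mathbb E|T|,\qquad
R_n^{\rm w}\le\mathbb E\sum_{\partial T}S_v+C\,\mathbb E\sum_Tg_v.
$$

**Lower bounds for a fixed source.** A minimax argument cannot give these bounds, because a predictor may be unusually good on one particular source. For switching, we expand the prediction error in the Haar system of the tree, as in [9], and use the weights of the predictor itself to define a pruning.

Where little weight reaches the children of a node, the bias of that node remains. Where enough weight reaches them, Lemma 5 forces their predictions to follow small perturbations of the source. A change of measure turns this sensitivity into variance under the original source.

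**Lemma 7.** *For every $\varepsilon$-positive source and $n\ge n_0$, $\ \sum_{n/2<t\le n}r_t^{\rm sw}\ge c\,F(n)$.*

For weighting, the argument is a recursion on Hellinger affinities.

**Lemma 8.** *For every $\varepsilon$-positive source and $n\ge n_0$, $\ R_n^{\rm w}\ge c\,G(n)$.*

Theorem 1 follows from Lemmas 2, 3, 6, 7 and 8.

## 5 Exact rates

In this section the features lie in $[0,1]^d$, and cells are intersected with this cube. The side lengths of $v$ are $h_1(v),\dots,h_d(v)$.

### 5.1 Smooth sources

**Theorem 2.** *Let $\mu$ have a positive Hölder continuous density on $[0,1]^d$. Let $p$ be continuously differentiable on $[0,1]^d$, $\varepsilon$-positive and not constant. With the uniformly random directions of [14], for large $n$,*
$$
R_n^{\rm sw}\asymp n^{\rho_d},\qquad R_n^{\rm w}\asymp n^{\rho_d}(\log n)^{1-\rho_d},
$$
*where $\rho_d$ is the positive root of $3\rho^2-(2-4/d)\rho-1=0$.*

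The first values are $\rho_1=1/3$, $\rho_2=1/\sqrt3$ and $\rho_3=(1+2\sqrt7)/9$. The minimax exponent for positive Lipschitz sources is $d/(d+2)$ [20]. At that value the quadratic equals $4(1-d)/(d+2)^2$, so kd-switch attains the minimax exponent only for $d=1$. As $d$ grows, $1-\rho_d\sim1/d$, against $2/d$ for the minimax rate.

The exponent comes from an additive martingale of the kind used for branching random walks [3], corrected for the variation of the density. For $s>0$, let $\rho(s)\in(0,1)$ be the solution of
$$
\frac1d\cdot\frac2{1+(1+s)\rho}+\frac{d-1}d\cdot\frac2{1+\rho}=1. \tag{6}
$$
The function $\rho(s)$ is strictly decreasing, and $\rho(2)=\rho_d$.

**Lemma 9.** *Let $\mu$ and the directions be as in Theorem 2. Fix $j$ and $s$, and put $m_v=\operatorname{vol}(v)\,h_j(v)^s$. For every node $w$ and every causal pruning $T$ of the subtree rooted at $w$,*
$$
\mathbb E\Big[\sum_{\partial T}m_v^{\rho(s)}\,\Big|\,\mathcal F_w\Big]\asymp m_w^{\rho(s)}.
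$$
*Moreover, $\mathbb E\,\#\{v:m_v\ge x\}\le Cx^{-\rho(s)}$ for all $x>0$. The constants may depend on $s$.*

The polynomial loss is caused by the random directions alone. It disappears with the longest-side rule of [8]. This rule leaves the law of the tree shape, and hence the logarithmic running time, unchanged.

**Proposition 1.** *Let $\mu$ have a density bounded above and away from zero on $[0,1]^d$. Let $p$ be $\varepsilon$-positive and Hölder of order $s\in(0,1]$. If every cell is cut along its longest side, then $R_n^{\rm sw}\le Cn^{d/(d+2s)}$.*

### 5.2 Sources on which weighting suffices

If $p$ is constant and positive, then $F(n)=1$ and both redundancies are of order $\log n$. The two orders can also agree when no pruning represents the source exactly.

**Proposition 2.** *Let $\mu$ be uniform on $[0,1]$. Let $p$ be $\varepsilon$-positive and take two distinct constant values on the two sides of $1/2$. Then $R_n^{\rm sw}\asymp R_n^{\rm w}\asymp\log^2n$ for large $n$.*

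## 6 Outlook

Theorem 1 compares orders of growth. At a given sample size, constants can outweigh a fractional power of $\log n$, so sharp constants would be needed to predict the outcome of a particular experiment. A second question is whether the lower bounds hold without $\varepsilon$-positivity. A third is whether Theorem 2 extends to mixtures of several trees. Finally, Lemma 4 holds for arbitrary data, but Lemma 5 uses the regular spacing of visits to a cell. Extending it to sources with memory would give the corresponding upper bound for the suffix trees of [18] with local switching rates.

## Appendix A. Proofs

For a causal pruning, the events $\{v\in T\}$, $\{v\in T^\circ\}$ and $\{v\in\partial T\}$ all belong to $\mathcal F_v$. In an expected sum over any of these sets, the term of $v$ may therefore be replaced by its conditional expectation given $\mathcal F_v$. We do so without further comment. When the node $v$ is clear, $U_j=\mu_{vj}/\mu_v$.

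### Proof of Lemma 1

Every inherited point of $v$ is the pivot of a strict ancestor of $v$. Suppose that two of them, $x$ and $x'$, are the pivots of $u\prec u'$, both with direction $j$. Since $v$ contains both points, $u'\subseteq u1$ and $v\subseteq u'1$. Hence $x'[j]\le x[j]\le x'[j]$, and such a tie has probability zero. So there is at most one inherited point per direction.

Let $W=\sigma_{v1}-\sigma_v$. Then $\mathbb E[(\mu_vW)^2|\mathcal F_v]\le2$, and
$$
\beta_{vj}=U_j(\beta_v+\mu_vW),\qquad \chi_{vj}=1+\sqrt{U_j}\,\chi_v.
$$
Put $\phi_v=\beta_v^2+\chi_v^4$. We have $\mathbb E[U_1^2+U_2^2]=\frac23$, and $(x+y)^k\le\frac98x^k+Cy^k$ for $x,y\ge0$ and $k\in\{2,4\}$. Therefore
$$
\mathbb E[\phi_{v1}+\phi_{v2}\mid\mathcal F_v]\le\tfrac34\phi_v+C.
$$
Summing over $T^\circ$ gives $\mathbb E\sum_T\phi_v\le1+\frac34\mathbb E\sum_T\phi_v+C\,\mathbb E|T|$. These expectations are finite because the depth is bounded. The claim follows from $\beta_v+\chi_v^2\le1+\phi_v$. ∎

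### Proof of Lemma 2

In $n\mathcal R_n(T)$, a node is charged $\min\{N_v,1\}$. In $\sum_{t\le n}\mathcal R_t(T)$, its charge is of order $N_v$ if $N_v<1$, and of order $g_v$ otherwise. Up to constants, these charges are at most the charges $1$ and $g_v$ used in $F$ and $G$.

Conversely, cut each branch of $T$ at its first node with $N_v<1$. By (1), this adds at most $N_v\log|\mathcal L|$ at such a node, which is a constant times its charge. The root and all remaining internal nodes have $N_v\ge1$, so the two kinds of charges are comparable there. Each other node is a leaf, and its charge in $F$ or $G$ is at most that of its parent.

Thus $F(n)\asymp n\,\mathbb E\inf_T\mathcal R_n(T)$ and $G(n)\asymp\mathbb E\inf_T\sum_{t\le n}\mathcal R_t(T)$ for all $n\ge1$. ∎

### Proof of Lemma 3

Each term $c_u/S_u$ is $\mathcal F_u$-measurable and at least $1/(n\log|\mathcal L|)$. So $T_c$ is causal.

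Let $K(T)=\sum_{\partial T}S_v+\sum_{T^\circ}c_v$. For $v\in T_c$, let $K_v$ be the part of $K(T_c)$ due to $v$ and its descendants, and let $s_v=\sum_{u\prec v}c_u/S_u\le1$. We claim that $K_v\le(2-s_v)S_v$. This is clear at a leaf. At an internal node, induction and (1) give
$$
K_v\le c_v+(2-s_v-c_v/S_v)(S_{v1}+S_{v2})\le(2-s_v)S_v.
$$
This proves item 1.

A leaf $v$ of $T_c$ with $S_v>0$ satisfies $S_v\le\sum_{u\preceq v}c_uS_v/S_u$. By (1), the values $S_v$ of the leaves below $u$ add up to at most $S_u$. Hence, for any set $V\subseteq\partial T_c$,
$$
\sum_{v\in V}S_v\le\sum_{u:\ u\preceq v\text{ for some }v\in V}c_u. \tag{7}
$$
This proves item 2.

Let $T$ be any pruning. The nodes of $T_c$ at or below a leaf of $T$ contribute at most $2\sum_{\partial T}S_v$ to $K(T_c)$. All other nodes of $T_c$ lie in $T^\circ$. The internal ones contribute at most $\sum_{T^\circ}c_u$, and so do the leaves, by (7). Hence $K(T_c)\le2K(T)$. Item 3 follows from $\sum_{T_c}c_v\le c_\varnothing+2\sum_{T_c^\circ}c_v$. ∎

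### Proof of Lemma 4

Let $x_j$ be the weight of model $i$ before step $j$, and let $y_j=x_je^{\ell_j-\ell_j^i}\le1$ be its Bayes update. For either model, $x_1=\frac12$ and $x_{j+1}=\alpha_j+(1-2\alpha_j)y_j$. The left-hand side equals
$$
\omega_1\log2+\sum_{j=1}^{k-1}\big(\omega_j\log y_j-\omega_{j+1}\log x_{j+1}\big)+\omega_k\log y_k.
$$
The last term is nonpositive. The term $j=1$ is at most $\log(1/\alpha_1)$.

For $j\ge2$, put $\theta=\omega_j/\omega_{j+1}$. The weighted arithmetic–geometric mean inequality gives
$$
x_{j+1}\ge\Big(\frac{\alpha_j}{1-\theta}\Big)^{1-\theta}\Big(\frac{(1-2\alpha_j)y_j}{\theta}\Big)^{\theta}\ge\Big(\frac{\alpha_j}{1-\theta}\Big)^{1-\theta}\big((1-2\alpha_j)y_j\big)^{\theta}.
$$
After taking logarithms, $y_j$ cancels:
$$
\omega_j\log y_j-\omega_{j+1}\log x_{j+1}\le(\omega_{j+1}-\omega_j)\log\frac{1-\theta}{\alpha_j}-\omega_j\log(1-2\alpha_j).
$$
Finally, $-\log(1-2\alpha)\le4\alpha$ for $0\le\alpha\le\frac13$. ∎

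### Proof of Lemma 5

All expectations are conditional as in the statement. We may assume $\sigma=\sigma_v<n$. Let $t_1<t_2<\dots$ be the arrival times of the fresh points of $v$, and let $\nu(t)$ be their number up to time $t$.

A binomial variable $k$ with parameters $m$ and $\theta$ satisfies
$$
\mathbb E\frac{\theta}{k+1}\le\frac1{m+1},\qquad \mathbb E\frac{\theta^2}{(k+1)(k+2)}\le\frac1{(m+1)(m+2)}.
$$
In particular,
$$
\mathbb E\frac{\mu_v}{\nu(t-1)+1}\le\min\Big\{\mu_v,\frac1{t-\sigma}\Big\}. \tag{8}
$$
Writing $t-s=(t-\sigma)+(\sigma-s)$, we deduce
$$
\mathbb E\sum_{t_j\le n}\frac{\omega(t_j)}j\le1+\mu_v(\sigma-s). \tag{9}
$$

*First inequality.* By Lemma 1, $\frac1{(d+2)j}\le\alpha_j\le\frac1{j+1}$. Apply Lemma 4 with $\omega_j=\omega(t_j)$. The terms $4\alpha_j\omega_j$ are controlled by (9).

Let $\Delta_j=t_{j+1}-t_j$. Since $\log(xy)\le x+y$, the $j$-th logarithmic term is at most
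$$
\frac{\Delta_j}n\log\frac{(d+2)j\,\Delta_j}{t_{j+1}-\sigma}\le\frac{\mu_v\Delta_j^2}n+\frac{d+2}n\sum_{t_j<t\le t_{j+1}}\frac{\nu(t)}{\mu_v(t-\sigma)}.
$$
The gap $\Delta_j$ is independent of $t_j$ and has $\mathbb E\Delta_j^2\le2/\mu_v^2$. Also $\mathbb E\nu(t)=\mu_v(t-\sigma)$. So the expected sum of these terms over $\{j:t_{j+1}\le n\}$ is at most $2+(d+2)$.

*Second inequality.* Given their arrival times, the fresh labels are i.i.d. with law $\theta=\langle p\rangle_v$. After $m$ of them, with counts $k_l$, the KT estimate satisfies $a_l\ge(k_l+\frac12)/(m+d+\frac{|\mathcal L|}2)$. We use $\mathrm{KL}(\theta\|a)\le\sum_l\theta_l^2/a_l-1$ and $\frac1{k+1/2}\le\frac1{k+1}+\frac2{(k+1)(k+2)}$ to get
$$
\mathbb E\,\mathrm{KL}(\theta\|a)\le\Big(m+d+\frac{|\mathcal L|}2\Big)\Big(\frac1{m+1}+\frac{2|\mathcal L|}{(m+1)(m+2)}\Big)-1\le\frac C{m+1}. \tag{10}
$$
Given the past and the event $Z_t\in v$, the mean of $\ell_v^a(t)-\ell^*(t)$ is $D_v/\mu_v+\mathrm{KL}(\theta\|a_v^t)$. The first part contributes at most $nD_v=S_v$. The second is controlled by (9) and (10). ∎

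### Proof of Lemma 6

The nodes for which $Z_t$ is fresh form the path from the root to the node whose pivot is $Z_t$. Along this path, $\ell^b(t)$ at one node equals $\ell(t)$ at the next. Telescoping gives
$$
\ell_\varnothing-\ell^*=\sum_{u\in T^\circ:\,t\in\mathcal T_u}(\ell_u-\ell_u^b)+\sum_{v\in\partial T:\,t\in\mathcal T_v}\big[(\ell_v-\ell_v^a)+(\ell_v^a-\ell^*)\big]+\sum_{u\in T^\circ:\,t=\sigma_{u1}}(\ell_u^b-\ell^*),
$$
where all losses are taken at time $t$. Each $u$ enters the last sum at only one time. Its term is at most $\log(2d+|\mathcal L|)$, because $b_u$ is then a KT estimate from at most $d$ labels.

For switching, multiply by $t/n$, sum over $t\le n$, and apply Lemma 5 with $s=0$. The result is at most $\mathbb E\sum_{\partial T}S_v+C\,\mathbb E\sum_T(1+\beta_v)$. Lemma 1 concludes.

For weighting, sum without time weights. Each node is a Bayesian mixture of two models, so its regret against either is at most $\log2$. By (8) and (10), the conditional mean of $\sum_{t\in\mathcal T_v}(\ell_v^a-\ell^*)$ is at most $S_v+Cg_v$. ∎

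### Proof of Lemma 7

**Step 1: Preliminaries.** Let $\tau$ be uniform on the integers in $(n/2,n]$ and independent of everything else. All predictions and weights below are taken at time $\tau$. If $\sigma_v\ge\tau$, let $q_v$ and $a_v$ be the uniform vector.

Put $f=q_\varnothing-p$ and $X=n\|f\|_\varnothing^2$. Then $\sum_{n/2<t\le n}r_t^{\rm sw}\ge\frac14\mathbb EX$, so it suffices to show $\mathbb EX\ge cF(n)$.

Suppose $\sigma_v\le n/3$. The time weights of Lemma 5 with $s=\sigma_v$ are at least $1/6$ on $(n/2,n]$, and expected excess losses are nonnegative at all times. That lemma, together with (8) and (10), gives
$$
\mathbb E\big[N_v\|q_v-p\|_v^2\,\big|\,\mathcal F_v\big]\le C(1+S_v),\qquad
\mathbb E\big[N_v|a_v-\langle p\rangle_v|^2\,\big|\,\mathcal F_v\big]\le C. \tag{11}
$$
If $\sigma_v>n/3$, both left-hand sides are at most $2N_v\le6\beta_v$. If $\sigma_v\le n/4$, then
$$
N_v\,\mathbb P(\sigma_{v1}>n/3\mid\mathcal F_v)\le N_ve^{1-N_v/12}\le C. \tag{12}
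$$

For any pruning $T$, the decomposition of variance reads
$$
X=n|\langle f\rangle_\varnothing|^2+\sum_{u\in T^\circ}\frac{N_{u1}N_{u2}}{N_u}\big|\langle f\rangle_{u1}-\langle f\rangle_{u2}\big|^2+\sum_{v\in\partial T}N_v\operatorname{Var}_vf. \tag{13}
$$
For $\sigma_u<\tau$, let $\lambda_u=\prod_{w\preceq u}\pi_w$. The vectors $a_w$ with $w\preceq u$ are constant on $u$, so
$$
f=\text{const}+\lambda_u(b_u-p)-(1-\lambda_u)p\quad\text{on }u. \tag{14}
$$

**Step 2: The pruning used by the predictor.** Let $M,\eta,\delta>0$ be constants, chosen below. Starting from the root, declare a node $u$ internal when
$$
\sigma_u\le n/4,\qquad N_u\ge M,\qquad \mathbb P(\lambda_u<\delta\mid\mathcal F_u)\le\eta/8,
$$
and declare it a leaf otherwise. This defines a causal pruning $T$, since the depth of $u$ is at most $\sigma_u$. We assume $n\ge2M$. Put
$$
m=\mathbb E|T|,\qquad B=\mathbb E\sum_{v\in\partial T}S_v\,\mathbf 1\{S_v\ge1,\ \sigma_v\le n/4\}.
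$$
If $\sigma_v>n/4$, then $S_v\le4\beta_v\log|\mathcal L|$. So Lemma 1 gives $\mathbb E\sum_{\partial T}S_v\le B+Cm$, and hence $F(n)\le B+Cm$.

It suffices to prove two things: that $\mathbb EX\ge cm$ when $B\le m$ (Steps 3 and 4), and that $\mathbb EX\ge cB$ (Step 5). The constants $C$ in Steps 1–3 do not depend on $M$, $\eta$ or $\delta$.

**Step 3: Many leaves are regular.** Assume $B\le m$. Let $\xi_v=\sqrt{N_v}\,|\langle q_v-p\rangle_v|$. Put $\zeta_v=\xi_v$ at the leaves, and
$$
\zeta_u=\sqrt{N_u}\,|a_u-\langle p\rangle_u|+\sqrt{2N_u}\,\mathbf 1\{\sigma_{u1}\ge\tau\}\quad\text{for }u\in T^\circ.
$$
The definition of $q_u$ gives $\xi_u\le\zeta_u+\sqrt{U_1}\,\xi_{u1}+\sqrt{U_2}\,\xi_{u2}$ on $T^\circ$. Iterating and summing, we obtain $\sum_T\xi_u\le\sum_T\chi_w\zeta_w$. By (11), (12) and Lemma 1, $\mathbb E\sum_T\zeta_w^2\le Cm$. The Cauchy–Schwarz inequality and Lemma 1 then give
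$$
\mathbb E\sum_T\xi_u\le Cm.
$$

Let $K\ge1$. Call a leaf $v$, with parent $u$ and sibling $v'$, *regular* if
$$
S_v\le K,\qquad\beta_v\le K,\qquad\mathbb E[\xi_{v'}\mid\mathcal F_v]\le K,\qquad\min\{N_v,N_{v'}\}\ge N_u/K.
$$
If $v$ is the root, omit here and in Step 4 every condition and term that involves $u$ or $v'$. Regularity is $\mathcal F_v$-measurable.

The expected number of irregular leaves is at most $Cm/K$. This follows from Markov's inequality for the first three conditions, and from the uniformity of $U_1$ for the last. Since $|\partial T|>|T|/2$, we can fix $K$ so that the expected number of regular leaves is at least $m/3$.

**Step 4: Each regular leaf creates variance.** Condition on $\mathcal F_v$, where $v$ is a regular leaf. Then $N_v\ge M/K$. If $M\ge3K^2$, it follows that $\sigma_v=n\beta_v/N_v\le n/3$.

Choose a unit vector $\mathbf e$ whose coordinates sum to zero, with its sign such that $\mathbf e\cdot(\langle p\rangle_v-\langle p\rangle_{v'})\le0$. Let $\mathbb P'$ be the law under which the fresh labels of $v$ up to time $n$ are drawn from
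$$
p'=p+H\mathbf e/\sqrt{N_v},
$$
and nothing else is changed. If $M\ge4KH^2/\varepsilon^2$, then $p'$ is $\varepsilon/2$-positive. As $\operatorname{Var}_vp'=\operatorname{Var}_vp$, Eq. (2) shows that the value of $S_v$ for $p'$ is at most $4K/\varepsilon$.

Lemma 5 allows arbitrary inherited labels, so (11) applies to $p'$ under $\mathbb P'$. Hence there is a constant $H_1$, not depending on $H$, such that
$$
\mathbb P'\big(\sqrt{N_v}\,|\langle q_v-p'\rangle_v|>H_1\big)\le\tfrac14.
$$
The predictor $q_{v'}$ uses no label from $v$. So $\mathbb P'(\xi_{v'}>4K)\le\frac14$, as under $\mathbb P$. Also $N_{v'}\ge N_v/K$.

Set $H=H_1+4K^{3/2}+1$, and fix $M$ to meet the two requirements above. The event
$$
E_v=\Big\{\mathbf e\cdot\big(\langle q_v-p\rangle_v-\langle q_{v'}-p\rangle_{v'}\big)\ge N_v^{-1/2}\Big\}
$$
then has $\mathbb P'(E_v)\ge\frac12$. Moreover,
$$
\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\le\Big(1+\frac{\mu_vH^2}{\varepsilon N_v}\Big)^n\le e^{H^2/\varepsilon}.
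$$
By the Cauchy–Schwarz inequality, $\mathbb P(E_v\mid\mathcal F_v)\ge\frac14e^{-H^2/\varepsilon}$. We take this number as $\eta$.

On $E_v\cap\{\lambda_u\ge\delta\}$, Eq. (14) and the sign of $\mathbf e$ give
$$
\mathbf e\cdot(\langle f\rangle_v-\langle f\rangle_{v'})\ge\delta N_v^{-1/2}.
$$
The term of $u$ in (13) is then at least $\delta^2/K$. If $v$ is the root, the first term of (13) is at least $1$ on $E_v$.

By the definition of $T$, the expected number of leaves whose parent has $\lambda_u<\delta$ is at most $2\cdot\frac\eta8\,\mathbb E|T^\circ|\le\eta m/8$. Each parent serves at most two leaves. Therefore, for any $\delta<1$,
$$
\mathbb EX\ge\frac{\delta^2}{2K}\Big(\frac{\eta m}3-\frac{\eta m}8\Big).
$$

**Step 5: The bias of a leaf remains.** Keep the constants $\eta$ and $M$, and drop the assumption $B\le m$. Condition on $\mathcal F_v$, where $v$ is a leaf with $S_v\ge1$ and $\sigma_v\le n/4$. We show that $N_v\operatorname{Var}_vf\ge\varepsilon S_v/4$ with probability at least $c$. By (13), this gives $\mathbb EX\ge cB$. Since $v$ is a leaf, one of two cases holds.

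*Case 1: $\mathbb P(\lambda_v<\delta\mid\mathcal F_v)>\eta/8$.* Apply (11) to the children of $v$, and use (1) and (12). This gives
$$
\mathbb E[N_v\|b_v-p\|_v^2\mid\mathcal F_v]\le C_0S_v,
$$
with $C_0$ independent of $\delta$. So, with probability at least $\eta/16$, we have both $\lambda_v<\delta$ and $N_v\|b_v-p\|_v^2\le16C_0S_v/\eta$. By (14) and (2), on this event
$$
\sqrt{N_v\operatorname{Var}_vf}\ge(1-\delta)\sqrt{\varepsilon S_v}-\delta\sqrt{16C_0S_v/\eta}.
$$
We now fix $\delta$ small enough that the right-hand side is at least $\frac12\sqrt{\varepsilon S_v}$.

*Case 2: $N_v<M$.* Condition also on $J_v$. Since $\mu_v\le\frac12$, the cell has no fresh point up to time $n$ with probability at least $e^{-2M}$. Suppose that this happens and that all inherited labels equal $l$. Then
$$
b_v(z)=\mathbf u+\varphi(z)(\mathbf 1_l-\mathbf u),
$$
where $\mathbf u$ is the uniform vector, $\mathbf 1_l$ is the point mass at $l$, and the scalar function $\varphi$ does not depend on $l$.

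The vectors $\mathbf 1_l-\mathbf u$ sum to zero over $l$. So for some $l$, determined by the conditioning,
$$
\big\langle(b_v-\langle b_v\rangle_v)\cdot(p-\langle p\rangle_v)\big\rangle_v\le0.
$$
For this $l$ and any $\lambda_v\ge0$, we get $\operatorname{Var}_vf=\operatorname{Var}_v(\lambda_vb_v-p)\ge\operatorname{Var}_vp$. Thus $N_v\operatorname{Var}_vf\ge\varepsilon S_v$ with probability at least $e^{-2M}\varepsilon^d$. ∎

### Proof of Lemma 8

**Step 1: Affinities.** Fix all features and directions, and let $\nu_v=|\mathcal T_v|$. Consider the labels at the times in $\mathcal T_v$. Let $P_v$ be their true joint law. Let $Q_v$ and $Q_v^a$ be the joint laws that $q_v$ and $a_v$ assign to them. Define
$$
A_v=\max\sum\sqrt{P_vQ_v},\qquad A_v^a=\max\sum\sqrt{P_vQ_v^a}.
$$
The sums are over these labels, and the maxima are over the inherited labels of $v$. Put $y_v=-\log A_v\ge0$ and $y_v^a=-\log A_v^a\ge0$. By Jensen's inequality, $R_n^{\rm w}\ge2\,\mathbb Ey_\varnothing$.

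If $\nu_v\ge1$, then $Q_v=\frac12Q_v^a+\frac12\,b\,Q_{v1}Q_{v2}$, where $b$ is the probability given by model $b$ to the label of the pivot. Summing over that label last, we get
$$
A_v\le2^{-1/2}(A_v^a+A_{v1}A_{v2}),\qquad\text{so}\qquad y_v\ge\min\{y_v^a,\ y_{v1}+y_{v2}\}-1. \tag{15}
$$
This is trivially true when $\nu_v=0$.

Let $\hat S_v=\min_\theta\sum_{t\in\mathcal T_v}|p(Z_t)-\theta|^2$. For $\nu=\nu_v\ge1$, we claim that
$$
A_v^a\le C\nu^{-1/12},\qquad A_v^a\le(1+\nu)^{|\mathcal L|}e^{-\hat S_v/8}. \tag{16}
$$
The law $Q_v^a$ is a mixture of i.i.d. laws with parameter $\theta$. Its mixing density is at most $C$ times Jeffreys' prior, because there are at most $d$ inherited labels. So each coordinate $\theta_l$ has density at most $C/\sqrt{x(1-x)}$.

Fix $l$, and let $E$ be the event that the count of $l$ is within $\nu^{2/3}$ of its mean under $P_v$. By Chebyshev's inequality, $P_v(E^c)\le\nu^{-1/3}$. Likewise, $E$ has probability at most $\nu^{-1/3}$ under $\theta$, unless $\theta_l$ lies in a fixed interval of length $4\nu^{-1/3}$. Hence $Q_v^a(E)\le C\nu^{-1/6}$. The affinity is at most $\sqrt{P_v(E^c)}+\sqrt{Q_v^a(E)}$, which proves the first bound.

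For the second bound, $Q_v^a$ is at most the maximum likelihood. It is therefore at most the sum of the i.i.d. laws indexed by the empirical distributions $\theta$, and there are at most $(1+\nu)^{|\mathcal L|}$ of these. Each has affinity at most $e^{-\hat S_v/8}$ with $P_v$, because $\sum_l\sqrt{\theta_lp_l}\le1-|\theta-p|^2/8$. This proves (16).

Next, $A_v\le(C_1/\nu_v)^{1/12}$ for a large constant $C_1\ge3$. We argue by induction on $\nu_v$, the case $\nu_v\le C_1$ being trivial. Otherwise, some child has at least $\nu_v/3$ and fewer than $\nu_v$ fresh points. By (15) and (16),
$$
A_v\le2^{-1/2}\big(C+(3C_1)^{1/12}\big)\nu_v^{-1/12}.
$$
This closes the induction for large $C_1$, since $2^{-1/2}3^{1/12}<1$.

Combining this bound with a weighted geometric mean of the two bounds in (16), we have
$$
y_v\ge c\log(1+\nu_v)-C,\qquad y_v^a\ge c\big(\hat S_v+\log(1+\nu_v)\big)-C. \tag{17}
$$

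**Step 2: From the sample to the source.** For a small constant $c_0>0$, put
$$
\Theta_v=(c_0S_v-y_v^a)_++(c_0g_v-y_v)_+.
$$
We claim that $\mathbb E[\Theta_v\mid\mathcal F_v]\le C(1+\beta_v)$.

We always have $\Theta_v\le C(1+N_v)$. This settles the cases $N_v\le16$ and $\sigma_v>n/2$. Otherwise $\nu_v$ is binomial with mean at least $N_v/2$. The event $\nu_v<N_v/4$ then has probability at most $8/N_v$ and contributes at most $C$.

Off this event, $\log(1+\nu_v)\ge g_v-C$. Also, with $t_1<t_2<\dots$ the arrival times of the fresh points,
$$
\hat S_v\ge Y:=\sum_{i=1}^{\lfloor N_v/8\rfloor}\tfrac12\big|p(Z_{t_{2i-1}})-p(Z_{t_{2i}})\big|^2.
$$
The terms of $Y$ are i.i.d. in $[0,1]$ with mean $\operatorname{Var}_vp$. So $\mathbb EY\ge\varepsilon S_v/16$ and $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\mathbb E(\frac12\mathbb EY-Y)_+\le2$. The claim now follows from (17).

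**Step 3: Summation.** Let $T$ be the pruning of Lemma 3 with costs $\Lambda g_v$, where $\Lambda\ge4$. Let $\Gamma_v$ be the sum of $g_w$ over the leaves $w\succeq v$ of $T$. For $v\in T^\circ$, item 1 of Lemma 3 gives
$$
\Gamma_v\le2\sum_{u\in T^\circ,\,u\succeq v}g_u\le4S_v/\Lambda\le S_v.
$$
Induction from the leaves, using (15), therefore yields
$$
y_v\ge c_0\Gamma_v-\sum_{w\in T,\,w\succeq v}(1+\Theta_w).
$$
By Step 2 and Lemma 1, $\mathbb Ey_\varnothing\ge c_0\,\mathbb E\Gamma_\varnothing-C\,\mathbb E|T|$.

Now $\Gamma_\varnothing=g_\varnothing+\sum_{T^\circ}(g_{v1}+g_{v2}-g_v)$. Moreover $g_{vj}\ge g_v+\log U_j$ and $\mathbb E\log U_j=-1$. Since $|T|=1+2|T^\circ|$,
$$
\mathbb Ey_\varnothing\ge(c_0g_\varnothing-C)+\mathbb E\sum_{T^\circ}(c_0g_v-C),
$$
where $C$ does not depend on $\Lambda$.

Internal nodes satisfy $N_v\log|\mathcal L|\ge S_v\ge\Lambda$. So, for large constants $\Lambda$ and $n_0$, each term $c_0g_v-C$ above is at least $c_0g_v/2$. This gives $R_n^{\rm w}\ge c\,\mathbb E\sum_Tg_v$. By item 2 of Lemma 3, $G(n)\le(1+\Lambda)\,\mathbb E\sum_Tg_v$. ∎

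### Proof of Theorem 1 and Corollary 1

Let $W(n)=\sum_{t\le n}(t/n)\,r_t^{\rm sw}$. Apply Lemma 6 to the prunings of Lemma 3 with costs $1$ and $g_v$. This gives $W(n)\le CF(n)$ and $R_n^{\rm w}\le CG(n)$ for every source. Comparing the coefficients of each $r_t^{\rm sw}$ shows that
$$
R_n^{\rm sw}=W(n)+\sum_{s<n}\frac{W(s)}{s+1}.
$$
By (4), $R_n^{\rm sw}\le C\sum_{s\le n}F(s)/s$.

For the converse, note that $\sum_{t\le s<2t}1/s\le1$. So Lemma 7 gives
$$
R_n^{\rm sw}\ge\sum_{s=n_0}^n\frac1s\sum_{s/2<t\le s}r_t^{\rm sw}\ge c\sum_{s=n_0}^n\frac{F(s)}s.
$$
The terms $s<n_0$ only affect the constant, because $1\le F(s)\le1+s\log|\mathcal L|$. Lemma 8 is the lower bound for weighting, and Lemma 2 completes the proof of the theorem.

A sum of infima is at most the infimum of the sum, which gives $R_n^{\rm sw}\le CR_n^{\rm w}$. The other inequality of the corollary follows from (4). ∎

### Proof of Lemma 9

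The logarithm of the density is Hölder, with some exponent $\kappa$ and constant $A$. If a cell is cut along a side of length $x$, the relative position of the cut therefore has a density on $(0,1)$ between $e^{-Ax^\kappa}$ and $e^{Ax^\kappa}$.

Write $\rho=\rho(s)$. Put $\theta_j=1+(1+s)\rho$ and $\theta_i=1+\rho$ for $i\ne j$, so that $m_v^\rho=\prod_ih_i(v)^{\theta_i-1}$. For $0<x\le1$, define
$$
\varphi_i^\pm(x)=x^{\theta_i-1}\exp\Big(\pm Ax^\kappa+\theta_i\int_0^x\big(e^{\pm Ay^\kappa}-1\big)\frac{dy}y\Big)\asymp x^{\theta_i-1}.
$$
The derivative of $xe^{\mp Ax^\kappa}\varphi_i^\pm(x)$ is $\theta_i\varphi_i^\pm(x)$. Hence
$$
e^{\pm Ax^\kappa}\int_0^1\varphi_i^\pm(xy)\,dy=\varphi_i^\pm(x)/\theta_i.
$$
Let $M_v^\pm=\prod_i\varphi_i^\pm(h_i(v))\asymp m_v^\rho$. Given $\mathcal F_v$ and $J_v=i$, the mean of $M_{v1}^++M_{v2}^+$ is at most $(2/\theta_i)M_v^+$, and the mean of $M_{v1}^-+M_{v2}^-$ is at least $(2/\theta_i)M_v^-$. By (6), the factors $2/\theta_i$ average to one. Summing over $T^\circ$ gives
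$$
\mathbb E\Big[\sum_{\partial T}M_v^+\,\Big|\,\mathcal F_w\Big]\le M_w^+,\qquad
\mathbb E\Big[\sum_{\partial T}M_v^-\,\Big|\,\mathcal F_w\Big]\ge M_w^-.
$$
This is the first claim.

For the second claim, we may assume $x\le1$. Let $T^\circ$ consist of the nodes of depth less than $k$ with $m_v\ge x$. Put $y=e^{-A}/4$. On average, an internal node has at most $1/2$ children whose relative length along the cut side is below $y$. Every other leaf has $m_v\ge xy^{1+s}$, and the expected number of these leaves is at least $\frac12\mathbb E|T^\circ|$. The first claim gives $\mathbb E|T^\circ|\le Cx^{-\rho}$. Let $k\to\infty$. ∎

### Proof of Theorem 2

Write $\rho=\rho_d$. By Theorem 1 and Lemma 2, it suffices to show $F(n)\asymp n^\rho$ and $G(n)\asymp n^\rho(\log n)^{1-\rho}$.

*Upper bounds.* By (2), $D_v\le C\operatorname{vol}(v)\max_jh_j(v)^2$. Every node counted in (5) has $D_v\ge1/n$. So Lemma 9 with $s=2$, applied to each $j$, gives $F(n)\le Cn^\rho$ for $n\ge1$. The bound on $G$ follows from (4).

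*Lower bounds.* There are indices $j,l$ and an open box on which $|\partial_jp_l|\ge c$. Put $m_v=\operatorname{vol}(v)h_j(v)^2$.

Two cuts in each direction can isolate a cell inside this box. So there are a word $w$ of length $2d$ and an event $E\in\mathcal F_w$ of positive probability on which $w$ lies in the box and $m_w\ge c$. On $E$, Eq. (2) gives $D_v\ge cm_v$ for every $v\succeq w$.

Let $T$ be the pruning of Lemma 3, with costs $1$ for $F$ and costs $g_v$ for $G$. Let $T'$ be the causal pruning rooted at $w$ whose internal nodes are the nodes $v\in T^\circ$ with $v\succeq w$ and $m_v\ge1/n$. A leaf of $T'$ is of one of three kinds: it has $m_v<1/n$, or it is a leaf of $T$, or it equals $w$ and lies below a leaf of $T$. Therefore, on $E$,
$$
\sum_{\partial T'}nm_v\le C\sum_{\partial T}S_v+|T|,\qquad|\partial T'|\le|T|.
$$
Put $x=\mathbb E[\mathbf 1_E\sum_{\partial T'}nm_v]$ and $y=\mathbb E[\mathbf 1_E|\partial T'|]$. By Hölder's inequality and Lemma 9,
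$$
x^\rho y^{1-\rho}\ge\mathbb E\Big[\mathbf 1_E\sum_{\partial T'}(nm_v)^\rho\Big]\ge cn^\rho.
$$
With costs $1$, item 3 of Lemma 3 gives $F(n)\ge c(x+y)\ge cn^\rho$.

With costs $g_v$, we must also show that few nodes of $T'$ are cheap. Choose $\gamma>0$ with $(1+\gamma)\rho(3)<\rho$. An internal node of $T'$ with $\operatorname{vol}(v)\le n^{2\gamma-1}$ has $h_j(v)\ge n^{-\gamma}$, and hence $\operatorname{vol}(v)h_j(v)^3\ge n^{-1-\gamma}$. By Lemma 9 with $s=3$, the expected number of such nodes is $o(n^\rho/\log n)$.

All other internal nodes of $T'$ have $g_v\ge c\log n$. So, for large $n$,
$$
G(n)\ge c(x+y\log n)-o(n^\rho)\ge c\,x^\rho(y\log n)^{1-\rho}-o(n^\rho)\ge c\,n^\rho(\log n)^{1-\rho}.\qquad∎
$$

### Proof of Proposition 1

The relative position $V$ of any cut has density at most some constant $A\ge1$. Fix $h\in(0,1]$. Put $\psi(x)=1$ for $x\le h$, and $\psi(x)=8Ax/h-1$ for $x>h$. For all $x>0$,
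$$
1\le\psi(x)\le8Ax/h-1+2\cdot\mathbf 1\{x<h/(4A)\}.
$$
It follows that $\mathbb E[\psi(Vx)+\psi((1-V)x)]\le\psi(x)$ for $x>h$.

Split cells until all their sides are at most $h$, and first truncate at depth $k$. Only sides longer than $h$ are cut. So the expected sum of $\prod_i\psi(h_i(v))$ over the leaves is at most $(8A/h)^d$, and this bounds the expected number of leaves. Letting $k\to\infty$ and using (2), we get $F(n)\le C(nh^{2s}+h^{-d})$. Take $h=n^{-1/(d+2s)}$ and apply Theorem 1 with Lemma 2. ∎

### Proof of Proposition 2

Only the cells containing $1/2$ have $D_v>0$. Let $x_k$ and $y_k$ be the distances from $1/2$ to the two ends of the one at depth $k$. By (2), this cell has $D_v\asymp\min\{x_k,y_k\}$, which lies between $x_ky_k$ and $\sqrt{x_ky_k}$.

Each cut multiplies one of the two distances by an independent uniform variable. Hence $-\log(4x_ky_k)$ is a sum of $k$ independent standard exponential variables.

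The expected number of cells with $D_v\ge1/n$ is therefore $O(\log n)$. With probability tending to one, the first $\lfloor\frac12\log n\rfloor$ cells all have $D_v\ge n^{-2/3}$, and they are then counted in (5). Thus $F(n)\asymp\log n$, and $R_n^{\rm sw}\asymp\log^2n$. Finally, $R_n^{\rm w}\le CG(n)\le C\log^2n$ by (4), and $R_n^{\rm w}\ge cR_n^{\rm sw}$ by Corollary 1. ∎
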